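# Controllability of Fokker–Planck ensembles by affine feedback and reflecting walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brockett's affine feedback $u^0(t)+x\otimes u^1(t)$ has $2n$ scalar inputs. Applied to Brownian particles in free space, it reaches only a finite-dimensional family of densities. We ask what it reaches in a bounded domain with flux-zero boundary conditions, when the coefficients are smooth and no bound is imposed on the inputs. Let $n\ge2$, and consider a $C^1$ domain that can be contracted within itself by translations and coordinate dilations, such as a ball. We prove that the solution operators at any fixed time are strongly dense in the set of all Markov operators on $L^1$. Conversely, approximate controllability in a smooth domain forces its closure to be contractible in this way. For smooth domains in general position, this gives a necessary and sufficient condition. For unit diffusion and no further drift, a convex planar domain is approximately controllable exactly when its closure contains no diagonal of its axis-parallel bounding box.

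**Mathematics Subject Classification.** 35Q84, 93B05, 93C20, 60J60.

**Keywords.** Fokker–Planck equation, ensemble control, approximate controllability, reflected diffusion.

## 1. Introduction

We study how far an ensemble of diffusing particles can be shaped by a feedback that is affine in the state. Brockett [7, 8] proposed to fix the spatial form of a feedback in advance and to design only its time-dependent coefficients. Körner and Borzì [13, Sect. 8] analyse optimal control problems for one such form,
$$v_u(t,x)=u^0(t)+x\otimes u^1(t),\qquad u=(u^0,u^1):[0,T]\to\mathbb R^{2n},\tag{1.1}$$
where $\otimes$ is the Hadamard product. Their state equation is the Fokker–Planck (FP) problem
$$\partial_tp=\operatorname{div}F[p]\ \text{ in }\Omega,\qquad F[p]\cdot\hat n=0\ \text{ on }\partial\Omega,\qquad F[p]:=a\nabla p-(b+v_u)p.\tag{1.2}$$
Here $\Omega\subset\mathbb R^n$ is bounded, $a$ is the diffusion matrix, and $b_i=c_i-\sum_j\partial_ja_{ij}$ for a given drift $c$.

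The form (1.1) is motivated in [13] by its action on means and variances. In free space it can do little else. If $a=I$ and $c=0$, the final state is a diagonal affine image of the initial state plus an independent Gaussian with diagonal covariance, so the reachable densities depend on $3n$ parameters. Problem (1.2), however, has walls. Which densities does (1.1) reach there?

The answer depends on the shape of $\Omega$. Call a set $E$ *affinely contractible* if a continuous path of maps $x\mapsto z+d\otimes x$, with $d\in[0,\infty)^n$, joins the identity to a constant and each map sends $E$ into $E$. Star-shaped sets have this property. For smooth coefficients and inputs of unrestricted size, we prove the following.

- If $n\ge2$ and $\Omega$ is an affinely contractible $C^1$ domain, every Markov operator is a strong limit of solution operators at time $T$ (Theorem 4.3). In particular, every density can be steered arbitrarily close to every other.
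- If $\Omega$ is smooth and $\overline\Omega$ is not affinely contractible, some density cannot be approached from any initial state (Theorem 5.2). An annulus and a solid torus are examples. For smooth domains in general position, the two results give an exact criterion (Corollary 5.3).
- For $a=I$ and $c=0$, we classify all convex planar domains (Corollary 6.3). For instance, a square is approximately controllable exactly when its sides are not parallel to the axes. With these coefficients, intervals, axis-parallel boxes and standard simplices are not approximately controllable (Theorem 6.2).

The mechanism is to contract the ensemble, press part of it against the wall, and expand it again. In the limit, the wall acts as a projection onto a half-space, and this supplies the nonlinearity that (1.1) lacks.

Controllability results for FP equations with a drift that depends freely on space, everywhere or on a subdomain, are given in [9, 10]. For finitely many inputs there are results on stabilisation [6] and on steering to the ground state in one dimension [2]. Global results for related transport and Schrödinger problems [1, 4, 16] rely on nonlinear control fields or potentials. By contrast, the fields (1.1) span a Lie algebra of dimension $2n$. In robotics, obstacles and wall friction have been used to position finitely many particles, and to regulate the mean and variance of a swarm, with a common input [5, 17]. We know of no earlier density or operator controllability result for (1.1)–(1.2).

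We borrow several ideas. Closed semigroups of operations that can be realised in small time are used in [4]. Compositions of half-space projections occur in the theory of narrow ReLU networks [11, 12], from which we take the encoding and decoding strategy of Lemma 4.2. The immobilising boundary points in Section 5 are an analogue of form closure in grasping [14].

Section 2 contains the short-time estimates, and Section 3 reduces the control problem to a semigroup of maps. Sections 4 and 5 prove the sufficient and the necessary condition. Section 6 treats convex domains with corners.

### Notation and general assumptions

Throughout, $T>0$ is fixed and $\Omega$ is a bounded connected open set with Lipschitz boundary. The coefficients $a$ and $c$ are smooth on $[0,T]\times\mathbb R^n$, and $a$ is symmetric with $a\ge\theta I$ for some $\theta>0$. A *control* is any $u\in L^\infty(0,T)^{2n}$. Functions are extended by zero outside their domains, and $A_\#$ denotes push-forward of measures or densities.

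By [13, Thm. 2.3 and Cor. 2.4], the weak formulation
$$\langle\dot p,\psi\rangle+\int_\Omega F[p]\cdot\nabla\psi\,dx=0,\qquad\psi\in H^1(\Omega),\tag{1.3}$$
is well posed in $L^2(\Omega)$ and preserves positivity and mass. Its solution operators $S_u(t,s)$ therefore extend to *Markov operators* on $L^1(\Omega)$, that is, positive linear operators that preserve the integral. Such operators are contractions. We call (1.2) *approximately controllable* if, for every probability density $p_0$, the states $S_u(T,0)p_0$ are $L^1$-dense in the probability densities on $\Omega$.

The energy estimate [13, Cor. 3.1] shows that $S_{u_k}(T,0)\to S_u(T,0)$ strongly if $u_k\to u$ boundedly and almost everywhere. Hence our results are unchanged if controls are restricted to $C_c^\infty(0,T)^{2n}$, or to $H^1(0,T)^{2n}$ as in [13].

Let $\mathcal A$ be the group of maps $x\mapsto z+d\otimes x$ with $d\in(0,\infty)^n$. Every smooth path in $\mathcal A$ that starts at the identity is the flow of some $v_u$. For a compact set $K$, put
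$$\mathcal A(K):=\{A\in\mathcal A:AK\subset\Omega\}.$$
This set is open. It is path connected if $K$ is convex, because $AK$ can be shrunk within itself and then moved along a path in $\Omega$.

A point $z\in\partial\Omega$ is *regular*, with outer unit normal $\nu$, if $\Omega$ is locally the subgraph in direction $\nu$ of a Lipschitz function whose gradient tends to zero at $z$. All points of a $C^1$ boundary are regular. So are the boundary points of a convex domain that have a unique supporting hyperplane.

## 2. Short-time analysis of the Fokker–Planck problem

We need two limits, a fast affine motion away from the boundary and a blow-up at one point. Both follow from an estimate whose constant does not depend on the control.

**Lemma 2.1.** *If $q$ is smooth on $[t_1,t_2]\times\mathbb R^n$, then*
$$\|S_u(t_2,t_1)q(t_1)-q(t_2)\|_{L^1(\Omega)}\le\int_{t_1}^{t_2}\Big(\|\partial_tq-\operatorname{div}F[q]\|_{L^1(\Omega)}+\|F[q]\cdot\hat n\|_{L^1(\partial\Omega)}\Big)dt.$$

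*Proof.* The difference $w=S_u(\cdot,t_1)q(t_1)-q$ satisfies (1.3) with right-hand side
$$-\int_\Omega(\partial_tq-\operatorname{div}F[q])\psi\,dx-\int_{\partial\Omega}F[q]\cdot\hat n\,\psi\,dS.$$
Take $\psi=\beta'(w)$ with $\beta(w)=(w^2+\delta^2)^{1/2}$. We have $|\beta'|\le1$ and $w^2\beta''(w)\le\delta$. By Young's inequality,
$$F[w]\cdot\nabla\beta'(w)\ge-\delta\,\|b+v_u\|_\infty^2/(4\theta).$$
Integrate in time and let $\delta\to0$. □

**Lemma 2.2.** *Let $f\in L^1$ vanish outside a compact set $K\subset\Omega$. Let $(A_s)_{0\le s\le1}$ be a smooth path in $\mathcal A(K)$ with $A_0=\mathrm{id}$, and let $u$ generate the flow $A_{(t-t_1)/\tau}$ on $[t_1,t_1+\tau]$. Then, uniformly in $t_1$,*
$$\|S_u(t_1+\tau,t_1)f-(A_1)_\#f\|_1\to0\qquad\text{as }\tau\to0.$$
*The error is $O(\tau)$ if $f$ is smooth.*

*Proof.* For smooth $f$, apply Lemma 2.1 to $q(t)=(A_{(t-t_1)/\tau})_\#f$. The boundary term vanishes. Since $\partial_tq+\operatorname{div}(qv_u)=0$, the interior residual is $-\operatorname{div}(a\nabla q-bq)$, which is bounded independently of $\tau$ and $t_1$. The general case follows by mollification and contractivity. □

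The constant path shows that $S_0(t+\tau,t)f\to f$ as $\tau\to0$, uniformly in $t$, for every $f\in L^1(\Omega)$.

Now fix $t_0\in[0,T)$. Let $z$ be either a regular boundary point, with $H=\{y:\nu\cdot y<0\}$, or an interior point, with $H=\mathbb R^n$. Put $a_0=a(t_0,z)$. Given $w\in\mathbb R^n$, consider
$$\partial_sQ=\operatorname{div}(a_0\nabla Q-wQ)\ \text{ in }H,\qquad(a_0\nabla Q-wQ)\cdot\nu=0\ \text{ on }\partial H,\qquad Q(0)=g.\tag{2.1}$$

**Lemma 2.3.** *Let $g\in L^1$ have compact support in $H$, and let $s>0$. Put $B_\rho y=z+\rho y$ and $u=(w/\rho,0)$. Then*
$$\|S_u(t+\rho^2s,t)(B_\rho)_\#g-(B_\rho)_\#Q(s)\|_{L^1(\mathbb R^n)}\to0\qquad\text{as }(\rho,t)\to(0,t_0).$$

*Proof.* By contractivity we may take $g\in C_c^\infty(H)$. Then $Q$ is smooth on $[0,s]\times\overline H$, and it and its derivatives have Gaussian decay. Extend $Q$ smoothly across $\partial H$ and set $q=\chi(y/R)Q$, where $\chi\in C_c^\infty$ equals one near the origin.

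After parabolic rescaling, (1.2) is posed on $B_\rho^{-1}\Omega$, with diffusion $a(t+\rho^2\,\cdot\,,z+\rho\,\cdot\,)$ and drift $w+\rho b$. On bounded sets, these coefficients tend to $a_0$ and $w$ in $C^1$. The boundary, if present, is a graph that tends to $\partial H$ in $W^{1,\infty}$.

For fixed $R$, the residuals of $q$ in Lemma 2.1 therefore tend to its residuals for (2.1). These involve only derivatives of the cut-off, and they tend to zero as $R\to\infty$. So does $\|q(s)-Q(s)\|_{L^1(H)}$. □

## 3. A semigroup of wall projections

To a regular boundary point $z$ we associate the projection
$$P_z(y)=y-(\nu\cdot y)_+\,d,\qquad d=\frac{a(t_0,z)\nu}{\nu\cdot a(t_0,z)\nu}.\tag{3.1}$$
It does not change if $\nu$ is multiplied by a positive number. Let $\mathcal G$ be the smallest set of continuous self-maps of $\mathbb R^n$ that contains $\mathcal A$ and all $P_z$, and is closed under composition and locally uniform limits.

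**Proposition 3.1.** *Let $\Omega$ be affinely contractible, and let $f_1,\dots,f_m$ and $f_1^*,\dots,f_m^*$ be probability densities on $\Omega$. Suppose that there are $G_k\in\mathcal G$ with $(G_k)_\#f_j\to f_j^*$ weakly as measures, for every $j$. Then for each $\varepsilon>0$ there are $\tau<\varepsilon$ and a control $u$ such that*
$$\|S_u(t_0+\tau,t_0)f_j-f_j^*\|_1<\varepsilon,\qquad j=1,\dots,m.$$

*Proof.* All operations on $m$-tuples are componentwise.

*Step 1: Covered tuples.* Call a tuple $g$ of nonnegative functions in $L^1(\Omega)$ *covered* if for every $\varepsilon>0$ there are $\tau<\varepsilon$ and $u$ with
$$\|(g_j-S_u(t_0+\tau,t_0)f_j)_+\|_1<\varepsilon\qquad\text{for all }j.$$
Since masses are preserved, it suffices to show that $f^*$ is covered.

The tuple $f$ is covered. The property passes to smaller nonnegative tuples and to $L^1$-limits. Errors add when controls are concatenated, because $\|(Sh)_+\|_1\le\|h_+\|_1$ for every Markov operator $S$. Hence Lemma 2.2 gives the following fact.

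(∗) If $g$ vanishes outside a compact set $K$, and $A,A'$ lie in the same path component of $\mathcal A(K)$, then $A_\#g$ is covered if and only if $A'_\#g$ is.

*Step 2: Shapes.* Let $\mathcal R$ be the set of tuples $g$ of nonnegative functions in $L^1(\mathbb R^n)$ such that $A_\#(1_Kg)$ is covered for every compact convex $K$ and every $A\in\mathcal A(K)$. This set is $L^1$-closed, invariant under $\mathcal A$, and stable under restriction to subsets.

We claim that a tuple $g$ vanishing outside $\Omega$ belongs to $\mathcal R$ if and only if it is covered. Let $\hat K$ be the convex hull of $\overline\Omega$, and fix $\hat A\in\mathcal A(\hat K)$. By (∗), applied to convex subsets of $\hat K$, we have $g\in\mathcal R$ if and only if $\hat A_\#g$ is covered.

Now let $A_s$ be a contraction of $\Omega$, and let $K\subset\Omega$ be compact. For small $\delta>0$, the path $(1-\delta)A_s+\delta\,\mathrm{id}$ lies in $\mathcal A(K)$ and ends in the connected set $\mathcal A(\hat K)$. Thus $1_Kg$ is covered if and only if $\hat A_\#(1_Kg)$ is. Letting $K$ exhaust $\Omega$ proves the claim. In particular $f\in\mathcal R$, and it remains to prove $f^*\in\mathcal R$.

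*Step 3: If $g\in\mathcal R$ has compact support in $H$, then the solution $Q(s)$ of (2.1) belongs to $\mathcal R$.* Let $K\subset H$ be a compact convex set containing the support of $g$. Let $K'\subset H$ be compact and convex, and let $A\in\mathcal A(K')$. For small $\rho$ we have $B_\rho\in\mathcal A(K)\cap\mathcal A(K')$.

Given $\varepsilon$, fix such a $\rho$ for which $\rho^2s<\varepsilon$ and the error in Lemma 2.3 is below $\varepsilon$ for all $t$ near $t_0$. Concatenate three controls. The first covers $(B_\rho)_\#g$ up to $\varepsilon$ in a sufficiently short time. The second is the control of Lemma 2.3. The third, from Lemma 2.2, carries $(B_\rho)_\#(1_{K'}Q(s))$ to within $\varepsilon$ of $A_\#(1_{K'}Q(s))$ in time less than $\varepsilon$. Hence the latter tuple is covered. For an arbitrary compact convex $K'$, intersect it with $\{\nu\cdot y\le-\delta\}$ if $H$ is a half-space, and let $\delta\to0$.

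*Step 4: Weak limits.* Let $\overline{\mathcal R}$ be the closure of $\mathcal R$ under weak convergence of finite measures. Let $g\in\mathcal R$ have compact support, and choose $h>0$ so that its translate by $-hd$ is supported in $H$. Apply Step 3 to this translate, with $w=hd/s$. By Skorokhod's formula for reflection in a half-space, $Q_j(s)$ is the distribution of
$$Z_s-d\max_{r\le s}(\nu\cdot Z_r)_+,\qquad Z_r=y-(1-r/s)hd+\sqrt{2a_0}\,W_r,$$
where $y$ is weighted by $g_j$ and $W$ is an independent Brownian motion. This vector differs from $P_z(y)$ by at most $C\max_{r\le s}|W_r|$. Letting $s\to0$ gives $(P_z)_\#g\in\overline{\mathcal R}$.

By truncation and the continuity of $P_z$, the set $\overline{\mathcal R}$ is invariant under $(P_z)_\#$. The continuous maps that leave $\overline{\mathcal R}$ invariant are closed under composition and locally uniform limits. They therefore include $\mathcal G$, and so $f^*\in\overline{\mathcal R}$.

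Finally, Step 3 at an interior point, together with truncation, shows that $\mathcal R$ is invariant under convolution with the Gaussian $\Gamma_s$ of covariance $2sa_0$. If $g^k\in\mathcal R$ tends weakly to $f^*$, then $\Gamma_s*g^k\to\Gamma_s*f^*$ in $L^1$ by Scheffé's lemma. Hence $\Gamma_s*f^*\in\mathcal R$, and $s\to0$ gives $f^*\in\mathcal R$. □

## 4. Controllability in $C^1$ domains

In this section, $n\ge2$ and $\partial\Omega$ is of class $C^1$. A *clipping* is a map that replaces one coordinate $x_i$ by $\min(x_i,\ell)$ or $\max(x_i,\ell)$, where $\ell$ is an affine function of the other coordinates.

**Lemma 4.1.** *For every $t_0$, the semigroup $\mathcal G$ contains all clippings.*

*Proof.* Let $\lambda\in\mathbb R^n$ have $\lambda_i=\pm1$. Let $D_L$ be the diagonal matrix with entry $1$ in position $i$ and $L$ elsewhere. The vector $\nu_L=D_L^{-1}\lambda$ is an outer normal at any point $z$ that maximises $\nu_L\cdot x$ over $\overline\Omega$. Writing (3.1) with $\nu_L$, we find
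$$D_L^{-1}P_z(D_Lx)=x-(\lambda\cdot x)_+D_L^{-1}d_L.$$
By ellipticity, $d_L$ stays bounded as $L\to\infty$. Moreover, $\lambda\cdot D_L^{-1}d_L=1$. Hence $D_L^{-1}d_L\to\lambda_ie_i$. The limit maps, conjugated by translations, are exactly the clippings. □

**Lemma 4.2.** *Let $I_1,\dots,I_N$ be disjoint compact intervals. To each cell $C=I_{k_1}\times\dots\times I_{k_n}$ assign a point $y_C\in\mathbb R^n$, so that the first coordinates of these points are distinct. Then some finite composition of clippings maps every cell $C$ to $y_C$.*

*Proof.* *Step 1: A conditional shift.* Consider two coordinates $(x,y)$, with $|x|\le R$ and $y$ in one of the disjoint compact intervals $I_1>\dots>I_N$. Given $L>0$, we construct a map that replaces $x$ by $x-(N+1-k)L$ when $y\in I_k$. It alters $y$, but no further coordinate.

Choose $\beta_k$ strictly below $I_k$ and, for $k<N$, strictly above $I_{k+1}$. Let $\kappa$ be the least distance from a $\beta_k$ to an interval. Take $\lambda>0$ with $\lambda(R+(N+1)L)<\kappa/2$. For $k=1,\dots,N$, apply in turn
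$$y\leftarrow\min(y,\ \beta_k-\lambda x),\qquad x\leftarrow\min\big(x,\ (\beta_k-y)/\lambda-L\big).$$
At stage $k$, the first clipping puts all points that started in $I_1,\dots,I_k$ on the line $y=\beta_k-\lambda x$. The second moves them by $-L$ in $x$. The other points satisfy $\beta_k-y\ge\kappa$ and are affected by neither clipping. This gives the required shift.

*Step 2: Encoding.* Apply Step 1 to $(x_1,x_i)$ for $i=2,\dots,n$, each time with $L$ larger than the diameter of the current range of $x_1$. The $x_1$-ranges of the cells are then pairwise disjoint compact intervals. Set $x_2=0$ by two clippings, and apply Step 1 to $(x_2,x_1)$ with these intervals. Now $x_2$ is constant on each cell, with different values on different cells.

*Step 3: Decoding.* We use the argument of Hanin and Sellke [11, Prop. 4]. Suppose that $x_j$ takes the values $s_1<\dots<s_M$ on the $M$ cells. Let $i\ne j$, and let $\gamma_1,\dots,\gamma_M\in\mathbb R$ be given. For $k=1,\dots,M$, clip $x_i$ from above by $\gamma_k+L(s_k-x_j)$ and from below by $\gamma_k-L(s_k-x_j)$. For large $L$, this sets $x_i=\gamma_k$ on cell $k$ and leaves the earlier cells unchanged.

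Use this with $j=2$ to give $x_1$ its target values. These are distinct, so we can then use $j=1$ to set all other coordinates. □

**Theorem 4.3.** *Let $n\ge2$, and let $\Omega$ be an affinely contractible $C^1$ domain. For every Markov operator $M$ on $L^1(\Omega)$, all $p_1,\dots,p_r\in L^1(\Omega)$ and every $\varepsilon>0$, there is $u\in C_c^\infty(0,T)^{2n}$ with*
$$\|S_u(T,0)p_l-Mp_l\|_1<\varepsilon,\qquad l=1,\dots,r.$$
*Thus the strong closure of the solution operators is the set of all Markov operators. In particular, (1.2) is approximately controllable.*

*Proof.* Approximate the $p_l$ by simple functions on a common partition. By linearity and contractivity, it suffices to steer mutually singular probability densities $f_1,\dots,f_m$ simultaneously close to arbitrary probability densities $f_1^*,\dots,f_m^*$.

*Step 1: Short times.* Since the $f_j$ are nonatomic and mutually singular, there is a Borel map $\Psi:\Omega\to\Omega$ with $\Psi_\#f_j=f_j^*$ for all $j$. Apply Lemma 4.2 to fine grids whose cells cover all but a small part of $\Omega$. Together with Lemma 4.1, this gives $G_k\in\mathcal G$ with $G_k\to\Psi$ in measure on $\Omega$. By Proposition 3.1, the steering is possible from any time $t_0<T$, with arbitrarily small error and duration.

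*Step 2: The prescribed time.* We cannot simply wait until $T$, because diffusion would mix the $m$ populations. We keep them apart by repeated error correction.

Choose disjoint balls $U_j\Subset\Omega$ and probability densities $\phi_j\in C_c^\infty(U_j)$. Choose $\chi_j\in C_c^\infty(U_j;[0,1])$ equal to one near $\operatorname{supp}\phi_j$. Put $\mathcal L\chi=\operatorname{div}(a\nabla\chi)+b\cdot\nabla\chi$. For $p(r)=S_0(r,t)\phi_j$, Lemma 2.2 gives
$$\frac d{dr}\int\chi_j\,p(r)\,dx=\int(p(r)-\phi_j)\,\mathcal L\chi_j\,dx\ge-C(r-t).$$
Thus $S_0(t+\delta,t)\phi_j$ has mass at most $C\delta^2$ outside $U_j$, uniformly in $t$.

Divide $[0,T]$ into $N$ equal intervals. At the start of the first, steer the $f_j$ to the $\phi_j$ by Step 1, with error at most $N^{-2}$. Use the zero control for the rest of the interval. At the start of each later interval except the last, do the same with the normalised restrictions of the current states to the $U_j$. These restrictions are mutually singular.

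Each interval increases the mass of population $j$ outside $U_j$ by at most $CN^{-2}$. At the start of the last interval, this mass is therefore $O(1/N)$. Now steer the normalised restrictions to the $f_j^*$, and wait until $T$. By the remark after Lemma 2.2, the total error tends to zero as $N\to\infty$. □

The choice $M=\mathrm{Id}$ is allowed. The $2n$ inputs can therefore cancel the effect of diffusion, to any accuracy, on finitely many initial densities at once.

## 5. A necessary condition

In this section $\partial\Omega$ is smooth. We use the classical stochastic representation of (1.2). For smooth $u$, the solution $p(t)$ is the density of a continuous $\overline\Omega$-valued process with
$$dX_t=(c+v_u)\,dt+\sqrt{2a}\,dW_t-a\hat n\,dL_t.\tag{5.1}$$
Here $W$ is a Brownian motion for a filtration $(\mathcal F_t)$, and $L$ is continuous, nondecreasing, and increases only when $X_t\in\partial\Omega$; see [18].

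Call a smooth domain *rigid* if no constant $u\in\mathbb R^{2n}\setminus\{0\}$ satisfies
$$(u^0+x\otimes u^1)\cdot\hat n(x)\ge0\qquad\text{for all boundary points }x.\tag{5.2}$$

**Lemma 5.1.** *If $\overline\Omega$ is not affinely contractible, there is a projection $\pi$ onto a nonempty set of coordinates such that $\pi\overline\Omega$ is the closure of a rigid smooth domain.*

*Proof.* If $\Omega$ is rigid, take $\pi=\mathrm{id}$. Otherwise let $u\ne0$ satisfy (5.2). By Nagumo's invariance theorem, the forward flow of $-v_u$ maps $\overline\Omega$ into itself. Since $\Omega$ is bounded, each $i$ satisfies either $u^1_i>0$ or $u^0_i=u^1_i=0$. Let $I\ne\emptyset$ be the set of indices of the first kind, and let $J$ be its complement. The flow converges to a map
$$\Pi(x_I,x_J)=(z_I,x_J),\qquad\Pi\overline\Omega\subset\overline\Omega.\tag{5.3}$$
Since $\overline\Omega$ is not affinely contractible, $J\ne\emptyset$.

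By (5.3), the projection $K$ of $\overline\Omega$ onto the coordinates $J$ equals its section at $x_I=z_I$. Let $x_J\in\partial K$. Then $(z_I,x_J)\in\partial\Omega$, and the normal there has zero $I$-component. Otherwise a small change of $x_I$ would enter $\Omega$, and $x_J$ would be interior to $K$. The section is thus transversal along $\partial K$. Since $K$ is connected, it is the closure of a smooth domain.

An affine contraction of $K$, performed after the flow above, would contract $\overline\Omega$. Hence $K$ is not affinely contractible, and we conclude by induction on the dimension. □

**Theorem 5.2.** *Let $\Omega$ be smooth. If $\Omega$ is rigid, or if $\overline\Omega$ is not affinely contractible, then there are a probability density $g$ and $h>0$ such that*
$$\|S_u(T,0)p_0-g\|_1\ge h$$
*for every control $u$ and every probability density $p_0$.*

*Proof.* Take $\pi=\mathrm{id}$ in the first case and the projection of Lemma 5.1 in the second. Put $K=\pi\overline\Omega$. The constants below do not depend on $u$, $p_0$ or $h$.

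*Step 1: The target.* For a diagonal affine field $e$ on the range of $\pi$, put $\|e\|=|e(0)|+|\nabla e|$. By rigidity and compactness of the unit sphere, there are distinct points $z^1,\dots,z^m\in\partial K$, with outer normals $\nu^k$, and $c_0>0$ such that
$$\max_k\nu^k\cdot e(z^k)\ge c_0\|e\|\qquad\text{for all }e.\tag{5.4}$$
Since $\partial K$ is smooth,
$$\nu^k\cdot(\xi-z^k)\le C|\xi-z^k|^2\qquad\text{for all }\xi\in K.\tag{5.5}$$
Every $x\in\overline\Omega$ with $\pi x=z^k$ maximises $\varphi\circ\pi$ over $\overline\Omega$, where $\varphi$ is a defining function of $K$. It is therefore a boundary point with normal $\pi^\top\nu^k$. By compactness,
$$\nu^k\cdot\pi a(t,x)\hat n(x)\ge\theta/2\qquad\text{if }x\in\partial\Omega\text{ and }\pi x\text{ is close to }z^k.\tag{5.6}$$

For small $h$, let $g$ give mass $1/m$ to each of the nonempty open sets $\{x\in\Omega:|\pi x-z^k|<h^2\}$. Suppose that $\|S_u(T,0)p_0-g\|_1<h$. We may take $u$ smooth.

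*Step 2: A moving frame.* The field $v_u$ is diagonal, so it induces a flow on the range of $\pi$. Let $\Phi_t$ be this flow from time $t$ to time $T$, and let $D_t$ be its linear part. Put $e_t=\Phi_t^{-1}-\mathrm{id}$ and $Y_t=\Phi_t(\pi X_t)$. By (5.1),
$$Y_t=Y_T-N_t+\Lambda_t,\qquad N_t=\int_t^TD_r\pi\big(c\,dr+\sqrt{2a}\,dW_r\big),\qquad\Lambda_t=\int_t^TD_r\pi a\hat n\,dL_r.\tag{5.7}$$

Fix a small $r_0\in(0,1/2)$, independent of $h$. Let $t_*$ be the least $t\ge T-h^3$ such that $\|e_r\|\le r_0$ on $[t,T]$. This time is deterministic. Define
$$E_k=\Big\{|Y_T-z^k|<h^2,\ \sup_{[t_*,T]}|N_t|\le h\Big\}.$$
By Doob's inequality, the bound on $N$ fails with probability at most $Ch^3/h^2$. Hence the disjoint events $E_k$ satisfy
$$\mathbb P(E_k)\ge1/m-Ch.\tag{5.8}$$

*Step 3: The frame hardly moves.* Choose any sample paths $Y^k$ from $E_k$, for $k=1,\dots,m$, and put
$$M_t=\|e_t\|+\max_k|Y^k_t-z^k|.$$
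Let $t\ge t_*$, and suppose that $M\le r_0$ on $[t,T]$. Since $Y^k_t+e_t(Y^k_t)\in K$, inequality (5.5) gives
$$\nu^k\cdot(Y^k_t-z^k)+\nu^k\cdot e_t(z^k)\le CM_t^2.\tag{5.9}$$
If $r_0$ is small enough, (5.6) gives $\nu^k\cdot\Lambda^k_t\ge c_1|\Lambda^k_t|$ with $c_1>0$. Inserting (5.7) in (5.9), we obtain
$$c_1|\Lambda^k_t|+\nu^k\cdot e_t(z^k)\le2h+CM_t^2\qquad\text{for all }k.$$
By (5.4), this bounds $\|e_t\|$ by $C(h+M_t^2)$, and then it bounds every $|\Lambda^k_t|$ in the same way. Thus $M_t\le C(h+M_t^2)$.

Since $M$ is continuous and $M_T\le h^2$, it follows for small $h$ that $M_t\le C_2h<r_0$ on $[t_*,T]$. In particular, $t_*=T-h^3$. The paths were arbitrary, so
$$E_k\subset B_k:=\{|Y_{t_*}-z^k|\le C_2h\}\in\mathcal F_{t_*},$$
and the $B_k$ are disjoint.

*Step 4: The noise moves mass away from the wall.* By (5.4), there is a deterministic $k$ with $\nu^k\cdot e_{t_*}(z^k)\ge0$. On $E_k$, inequality (5.9) gives $\nu^k\cdot(Y_{t_*}-z^k)\le Ch^2$. Since $\nu^k\cdot\Lambda_{t_*}\ge0$, equation (5.7) then yields
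$$Z:=\nu^k\cdot\int_{t_*}^TD_r\pi\sqrt{2a}\,dW_r\ge-Ch^2\qquad\text{on }E_k.$$

Conditionally on $\mathcal F_{t_*}$, the variable $Z$ has mean zero, variance comparable to $h^3$, and fourth moment at most $Ch^6$. By Hölder's inequality, the conditional mean of its negative part is at least a fixed multiple of $h^{3/2}$. The Paley–Zygmund inequality gives $c_3>0$ with
$$\mathbb P(Z<-c_3h^{3/2}\mid\mathcal F_{t_*})\ge c_3.$$
For small $h$, the event $B_k\cap\{Z<-c_3h^{3/2}\}$ is disjoint from every $E_l$. By (5.8), its probability is at least $c_3(1/m-Ch)$ and at most $mCh$. This is a contradiction for small $h$. □

Theorems 4.3 and 5.2 leave undecided only those smooth domains for which $\overline\Omega$ is affinely contractible and $\Omega$ is not. A mild condition removes this gap. Say that $\Omega$ is in *general position* if, for all $i\ne j$, no maximiser of $x_j$ over $\overline\Omega$ has the same $i$-th coordinate as a minimiser of $x_j$.

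**Corollary 5.3.** *Let $n\ge2$, and let $\Omega$ be smooth and in general position. The following are equivalent.*

*a) Problem (1.2) is approximately controllable.*

*b) The operators $S_u(T,0)$ are strongly dense in the Markov operators.*

*c) Some $u\in\mathbb R^{2n}\setminus\{0\}$ satisfies (5.2).*

*Proof.* Clearly b) implies a), and a) implies c) by Theorem 5.2. Assume c), and consider the map $\Pi$ in (5.3). If $j\in J$, then $\Pi$ sends a maximiser and a minimiser of $x_j$ to a maximiser and a minimiser with the same $I$-coordinates. General position therefore forces $J=\emptyset$.

The flow of $-v_u$ thus shrinks $\Omega$ towards a point $z\in\overline\Omega$. Its maps are open, so they send $\Omega$ into $\Omega$. If $z\in\Omega$, this is an affine contraction. If $z\in\partial\Omega$, stop when the image is very small, translate it along the inner normal at $z$ into a ball contained in $\Omega$, and contract it there. The translation stays in $\Omega$ because $\Omega$ is locally a subgraph. Theorem 4.3 now gives b). □

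## 6. Extension to convex domains with corners

Convex domains are affinely contractible, but they may have too few normals for Lemma 4.1. In this section $\Omega$ is convex, $a=I$ and $c=0$. Permutations and reflections of the coordinates preserve the form of the problem. A *regular normal* is the outer unit normal at a regular point.

**Theorem 6.1.** *Let $n\ge2$. Suppose that there are two regular normals with no zero entries whose signs agree in exactly one coordinate. Then (1.2) is approximately controllable.*

*Proof.* Write $x=(x',y)$ and call $y$ the height. We may assume that the two normals $\nu^\pm$ have sign patterns $(\pm,\dots,\pm,+)$. Put $\kappa_\pm=(\nu_n^\pm)^2\in(0,1)$. Conjugating (3.1) by elements of $\mathcal A$, we find in $\mathcal G$ all maps
$$x\mapsto x-\big(\nu\cdot(x-x_*)\big)_+d,\qquad d=(d',\kappa_\pm),\quad\nu=(\nu',1),\quad\nu_id_i=(\nu_i^\pm)^2,\tag{6.1}$$
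with arbitrary base point $x_*$ and arbitrary $d'\in\pm(0,\infty)^{n-1}$. We call them projections of type $\pm$. As limits, $\mathcal G$ also contains the linear maps $x\mapsto x-(\nu\cdot x)d$ and the maps that set some coordinates to zero.

*Step 1: Forming atoms.* Let $\mathcal G_1$ be the closed semigroup of functions $\varphi$ for which $x\mapsto(0,\varphi(y))$ belongs to $\mathcal G$. It contains the increasing affine functions and all functions $y-\kappa_+(y-\beta)_+$.

It also contains $-y$. Indeed, apply a linear projection of type $+$ to $(0,y)$ and keep only the first coordinate. Then apply one of type $-$ and keep only the height. The result is a negative multiple of $y$.

We can therefore contract any half-line by the factor $1-\kappa_+$. Contract $[\alpha,\infty)$, then the image of $(-\infty,\beta]$, and rescale. This contracts $[\alpha,\beta]$ and has slope one elsewhere. Iteration and passage to the limit collapse $[\alpha,\beta]$ to a point. Hence some element of $\mathcal G$ maps any given disjoint closed horizontal slabs of finite thickness to points $x^1,\dots,x^N$ with strictly increasing heights.

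*Step 2: Placing the atoms.* Let $z^1,\dots,z^N$ be targets with strictly increasing heights. After a translation, all $x^j$ are higher than all targets. Suppose inductively that $x^1,\dots,x^{k-1}$ are close to their targets and lower than $z^k$, and that the remaining heights satisfy $y^N>\dots>y^k>z^N_n$.

Given $\xi\in\pm(0,\infty)^{n-1}$ and small $\lambda>0$, use (6.1) with $d'=\xi/\lambda$ and $x_*=x^k-\lambda d$. It sends $x^k$ to $x^k-(\xi,\lambda\kappa_\pm)$. For $j\ne k$ we have
$$\nu\cdot(x^j-x_*)=y^j-y^k+O(\lambda).$$
The points with $j<k$ therefore stay fixed. A point with $j>k$ gets the height $y^k+(1-\kappa_\pm)(y^j-y^k)+O(\lambda)$ and moves horizontally by $-\xi(y^j-y^k)/\lambda+O(1)$. In particular, the inequalities between the heights persist.

Choose a projection $P$ of type $+$ based at $z^k$, with $\nu'$ so small that it fixes $x^1,\dots,x^{k-1}$. It maps the ray $z^k+\mathbb R_+d$ to $z^k$. Let $(\zeta,y^k)$ be the point of this ray at height $y^k$. Write $(x^k)'-\zeta=\xi^-+\xi^+$ with $\xi^\pm\in\pm(0,\infty)^{n-1}$.

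Apply the preceding move with $\xi^-$, and then with $\xi^+$ and a much smaller $\lambda$. Now $x^k$ is as close to $(\zeta,y^k)$ as we wish. The points with $j>k$ lie so far in the direction $-\xi^+$ that $P$ fixes them. Applying $P$ completes the induction step.

*Step 3: Steering.* Let $f^*$ be the target density. Choose $t_0<T$ so that $S_0(T,t)f^*$ is close to $f^*$ for all $t\in[t_0,T]$, and put $f=S_0(t_0,0)p_0$. Approximate $f^*$ weakly by a measure $N^{-1}\sum_k\delta_{z^k}$ whose atoms have distinct heights. Choose $N$ disjoint slabs, each of $f$-mass close to $1/N$. Steps 1 and 2 verify the hypothesis of Proposition 3.1. Use its control from time $t_0$, and the zero control before and afterwards. □

**Theorem 6.2.** *Let $n\ge1$. Suppose that all regular normals lie in $O\cup(-O)$ for some closed orthant $O$. Then for no probability density $p_0$ is the reachable set dense in the probability densities.*

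*Proof.* We may take $O=[0,\infty)^n$. Inequalities between vectors are componentwise. The set $\overline\Omega$ is the intersection of its regular supporting half-spaces [15, Thm. 18.8]. It therefore contains the box $[x,y]$ whenever it contains $x\le y$. Consequently, if $x^1<x^2<x^3$ lie in $\overline\Omega$, then
$$x^2\in\Omega,\qquad\text{outer normals at }x^1\text{ are}\le0,\qquad\text{outer normals at }x^3\text{ are}\ge0.\tag{6.2}$$

Choose $z^1,z^2,z^3\in\Omega$ with $z^{k+1}-z^k=\ell\mathbf 1$, where $\ell>0$ and $\mathbf 1=(1,\dots,1)$. We show that for small $r\le\ell/8$, no smooth control gives mass at least $1/4$ to each cube $\{|x-z^k|_\infty\le r\}$ at time $T$. This proves the theorem.

Suppose that some control does. The representation (5.1) holds here by the Skorokhod decomposition of reflecting Brownian motion in Lipschitz domains [3] and Girsanov's theorem. Use (5.7) with $\pi=\mathrm{id}$. The noise $N_t=\sqrt2\int_t^TD_r\,dW_r$ is now Gaussian and independent of $\mathcal F_t$. Let $\sigma_i(t)^2$ be the variance of its $i$-th component.

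Fix $\delta>0$ so small that a standard Brownian motion on $[0,\delta^2]$ has oscillation at least $\ell/8$ with probability less than $1/(8n)$. Let $t_*$ be the least $t\ge0$ with $\max_i\sigma_i(t)\le\delta$. Then each event
$$E_k=\Big\{|Y_T-z^k|_\infty\le r,\ \sup_{[t_*,T]}|N_t|_\infty\le\ell/8\Big\}$$
has probability at least $1/8$.

Choose any sample paths $Y^k$ from $E_k$. Let $t\ge t_*$, and suppose that $Y^1<Y^2<Y^3$ on $(t,T]$. The maps $\Phi_r$ preserve the order, so (6.2) and (5.7) give
$$Y^1_t\le z^1+\tfrac\ell4\mathbf 1,\qquad|Y^2_t-z^2|_\infty\le\tfrac\ell4,\qquad Y^3_t\ge z^3-\tfrac\ell4\mathbf 1.\tag{6.3}$$
By continuity, the strict order and (6.3) hold on all of $[t_*,T]$. Thus the paths in $E_2$ do not touch the boundary during this interval, and
$$\mathbb P\big(|Y_{t_*}+N_{t_*}-z^2|_\infty\le r\big)\ge1/8.\tag{6.4}$$

If $t_*>0$, some $\sigma_i(t_*)$ equals $\delta$, and the probability in (6.4) is at most $r/\delta$. If $t_*=0$, then (6.3) gives $(D_0)_{11}\ge\ell/\operatorname{diam}\Omega$. By independence, the probability is then at most
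$$\sup_{\beta\in\mathbb R}\int_{\{|x_1-\beta|\le r\operatorname{diam}\Omega/\ell\}}p_0\,dx.$$
Both bounds are independent of the control and tend to zero with $r$. This contradicts (6.4). □

In the plane, the last two theorems are complementary.

**Corollary 6.3.** *Let $\Omega\subset\mathbb R^2$ be convex, $a=I$ and $c=0$. Let $R$ be the smallest closed axis-parallel rectangle containing $\Omega$. Then (1.2) is approximately controllable if and only if $\overline\Omega$ contains neither diagonal of $R$.*

*Proof.* Let $q$ be the upper right corner of $R$. We claim that $q\notin\overline\Omega$ if and only if some regular normal lies in $(0,\infty)^2$.

If $q\in\overline\Omega$, such a normal could occur only at $q$, which is not a regular point. If $q\notin\overline\Omega$, some regular normal $\nu$ satisfies $\nu\cdot q>\max_{\overline\Omega}\nu\cdot x$. Comparing $q$ with points of $\overline\Omega$ on the top and right sides of $R$ gives $\nu_1>0$ and $\nu_2>0$. This proves the claim, and the same holds at the other corners.

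If $\overline\Omega$ contains a diagonal, two opposite open quadrants contain no regular normal, and Theorem 6.2 applies. Otherwise one endpoint of each diagonal is missing. These two corners are adjacent, so two adjacent open quadrants contain regular normals, and Theorem 6.1 applies. □

## 7. Conclusion

With inputs of unrestricted size, the reach of Brockett's affine feedback depends on the geometry of the container. In an affinely contractible $C^1$ domain of dimension at least two, it approximates every Markov operator. In a smooth domain whose closure is not affinely contractible, it cannot approximate every density. The classification is complete for smooth domains in general position and, when $a=I$ and $c=0$, for convex planar domains. We have not decided the borderline smooth case described after Theorem 5.2, or the convex domains in dimension $n\ge3$ that satisfy neither hypothesis of Section 6. The proofs give no estimate of the control size needed for a given accuracy.

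## References

[1] A.A. Agrachev and M. Caponigro, Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C* **26** (2009) 2503–2509.

[2] F. Alabau-Boussouira, P. Cannarsa and C. Urbani, Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker–Planck equation. arXiv:2303.04465.

[3] R.F. Bass and P. Hsu, The semimartingale structure of reflecting Brownian motion. *Proc. Amer. Math. Soc.* **108** (1990) 1007–1010.

[4] K. Beauchard and E. Pozzoli, Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms. arXiv:2410.02383.

[5] A. Becker, E.D. Demaine, S.P. Fekete, G. Habibi and J. McLurkin, Reconfiguring massive particle swarms with limited, global control, in *Algorithms for Sensor Systems (ALGOSENSORS 2013)*. Springer (2014).

[6] T. Breiten, K. Kunisch and L. Pfeiffer, Control strategies for the Fokker–Planck equation. *ESAIM: COCV* **24** (2018) 741–763.

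[7] R.W. Brockett, Optimal control of the Liouville equation. *AMS/IP Stud. Adv. Math.* **39** (2007) 23–35.

[8] R.W. Brockett, Notes on the control of the Liouville equation, in *Control of Partial Differential Equations*, Lecture Notes in Math. 2048. Springer (2012) 101–129.

[9] M. Duprez and P. Lissy, Bilinear local controllability to the trajectories of the Fokker–Planck equation with a localized control. arXiv:1909.02831.

[10] K. Elamvazhuthi, H. Kuiper, M. Kawski and S. Berman, Bilinear controllability of a class of advection-diffusion-reaction systems. arXiv:1711.01696.

[11] B. Hanin and M. Sellke, Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[12] N. Kim, C. Min and S. Park, Minimum width for universal approximation using ReLU networks on compact domain. *ICLR* (2024), arXiv:2309.10402.

[13] J. Körner and A. Borzì, Second-order analysis of Fokker–Planck ensemble optimal control problems. *ESAIM: COCV* **28** (2022) 77.

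[14] X. Markenscoff, L. Ni and C.H. Papadimitriou, The geometry of grasping. *Int. J. Robotics Res.* **9** (1990) 61–74.

[15] R.T. Rockafellar, *Convex Analysis*. Princeton University Press (1970).

[16] D. Ruiz-Balet and E. Zuazua, Control of neural transport for normalizing flows. arXiv:2307.07817.

[17] S. Shahrokhi, *Controlling a Swarm of Simple Robots Using Global Inputs*. Ph.D. thesis, University of Houston (2018).

[18] D.W. Stroock and S.R.S. Varadhan, Diffusion processes with boundary conditions. *Comm. Pure Appl. Math.* **24** (1971) 147–225.
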